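\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EH}{\mathbb{E}_{\mathrm{Haar}}}
\newcommand{\Ug}{\mathbb{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{Accelerated Gradient or the Whole Hessian:\\
Nearly Tight Communication Bounds for Regularized Least Squares on Polylogarithmically Many Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the communication needed to minimize a least-squares loss plus a convex, possibly nonsmooth, regularizer when the instances are divided among machines. With $d$ features and condition number $\kappa$, accelerated gradient uses about $\sqrt\kappa$ rounds of $d$ numbers, and exchanging the Hessian uses one round of $d^2$ numbers. We show that on $\Theta(\log^2 d)$ machines these two methods give the entire worst-case trade-off between rounds and volume, up to polylogarithmic factors. For $\kappa\le d^2$, relative accuracy $1/\kappa$, and any closed convex regularizer that is finite near the origin, every randomized protocol sends $\tilde\Omega(d\sqrt\kappa)$ bits, however many rounds it uses. It also needs $\tilde\Omega(\sqrt\kappa)$ rounds unless it sends $\tilde\Omega(d^2)$ bits. Messages and local computation are unrestricted. For any fixed $\eta>0$, the same bounds hold on $O(\eta^{-2})$ machines with a factor $d^{\eta}$ in place of the logarithms. The case of two machines is not covered.
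\end{abstract}

\section{Introduction}
\label{sec:intro}
Let the columns of $X=[X_1,\dotsc,X_K]\in\R^{d\times n}$ be data points. Machine $k$ holds $X_k$ and the corresponding labels $y_k$, and the machines wish to solve
\begin{equation}
\min_{w\in\R^d}\quad F(w)\coloneqq\sum_{k=1}^K\|X_k^Tw-y_k\|^2+g(w),
\label{eq:F}
\end{equation}
where $g$ is a closed convex function known to all of them. We assume that $XX^T$ has condition number at most $\kappa$.

Two methods are classical. Accelerated gradient (AG) \cite{Nes13} takes $\tilde O(\sqrt\kappa)$ rounds, with $d$ numbers per machine in each. Alternatively, the machines can exchange $X_kX_k^T$ and $X_ky_k$ in one round of $O(d^2)$ numbers each, and then solve \eqref{eq:F} locally.

Many algorithms aim between these extremes by using partial curvature information. Lee, Lim, and Wright \cite{LLW18} proposed a distributed proximal LBFGS method for \eqref{eq:F} and for more general losses. They expected such information to reduce communication far below that of proximal-gradient methods, and their experiments support this. Their cost model charges for both latency and volume, which raises two questions about worst-case guarantees. Can any method send much less than AG in total? And can a method that sends a small fraction of the Hessian finish in far fewer rounds than AG?

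Oracle lower bounds do not answer these questions. A machine knows its data completely and can send any function of them, such as a sketch, a quantized vector, or the solution of a local problem. Arjevani and Shamir \cite{AS15} proved a $\sqrt\kappa$ round bound under a structural assumption on the algorithm, and asked for multi-round bounds without one.

We show that, up to polylogarithmic factors, the answer to both questions is no on $\Theta(\log^2d)$ machines. Let $\kappa\le d^2$, and let $g$ be finite near the origin. Suppose that a randomized protocol reaches relative accuracy $1/\kappa$ on every instance, using $T\ge1$ rounds and $B\ge d$ bits in total. Then
\begin{equation}
B=\Omega\Big(\frac{d\sqrt\kappa}{\log^8d}\Big),
\qquad\text{and either}\quad
T=\Omega\Big(\frac{\sqrt\kappa}{\log^2d}\Big)
\quad\text{or}\quad
B=\Omega\Big(\frac{d^2}{\log^8d}\Big).
\label{eq:main}
\end{equation}
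The first bound allows unlimited interaction. At $\kappa=d^2$, it shows that nearly $d^2$ bits are needed to minimize a convex quadratic to inverse-polynomial accuracy. For a large constant number of machines, we obtain the same conclusions with a small power of $d$ in place of the logarithms.

The main difficulty is that a solution has a short certificate: the point itself and the local gradients there. We must therefore bound the progress of a protocol step by step. Moreover, a bound that loses a constant factor per step would give only $\log\kappa$ steps.

Our hard instance is a cycle of random unitary matrices, one per machine, divided into two teams. An observer converts the transcript into a small number of exact matrix-vector products. After this conversion, the unknown part of each team's product has almost exactly the low-degree moments of a uniformly random unitary matrix. It follows that the resolvent built from the known products is nearly a martingale. Applied to the right-hand side, it gains only constant variance each time progress passes from one team to the other, whereas the solution has squared norm $\tilde\Omega(\sqrt\kappa)$.

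Section~\ref{sec:model} describes the model, the instance, and the observer. Section~\ref{sec:analysis} states the lemmas and the main theorem. We compare with earlier work in Section~\ref{sec:related} and list open problems in Section~\ref{sec:conclusions}. The proofs are in the appendix.

\subsection*{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $A^*$ is the conjugate transpose of $A$, and $P_S$ is the orthogonal projection onto $S$.
\item $\Ug(p)$ is the group of $p\times p$ unitary matrices. $\EH$ is expectation under its uniform (Haar) distribution.
\item $\KL$ is relative entropy in nats, and $F^*$ is the optimal value of \eqref{eq:F}.
\item $c,c_0,c_1,c_2$ are positive absolute constants. $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$. Throughout, $d$ exceeds a sufficiently large absolute constant.
\end{itemize}

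\section{Model and Construction}
\label{sec:model}

\subsection{Communication Cost}
In each \emph{round}, machines $1,\dotsc,K$ broadcast a binary message in turn. A message is an arbitrary measurable function of the sender's data, a shared random string, and all earlier messages. It belongs to a prefix-free code determined by the random string and the earlier messages. This code may consist of the empty word alone. The output $\hat w$ is a function of the messages and the random string.

A \emph{$(T,B)$-protocol} uses at most $T$ rounds and at most $B$ bits in total. It \emph{solves} \eqref{eq:F} for given $d,K,\kappa,g$ if, for all data with condition number at most $\kappa$,
\begin{equation}
F(\hat w)-F^*\le\frac{F(0)-F^*}{\kappa}
\label{eq:acc}
\end{equation}
with probability at least $1/2$. An allreduce of finite-precision vectors can be simulated by broadcasting the $K$ summands. The model therefore includes that of \cite{LLW18}, at the cost of a factor $K$ in volume.

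\subsection{The Hard Instance}
\label{subsec:instance}
Fix $1\le\kappa\le d^2$ and an integer $a$ with $3\le a\le\frac12\log_2d$. Set
\begin{equation*}
J\coloneqq36a^2,\qquad
m\coloneqq\Big\lfloor\frac d{4J}\Big\rfloor,\qquad
\ell\coloneqq\frac{\sqrt\kappa}{12800J},\qquad
\rho\coloneqq1-\frac1\ell,\qquad
\theta\coloneqq\rho^{1/J}.
\end{equation*}
We assume $\ell\ge2$, since our bounds are trivial otherwise. Note that $m\ge d/(8J)\ge\sqrt d$ and $\ell\le m/1600$.

Let $A_1,\dotsc,A_{2J}$ be independent Haar matrices in $\Ug(m)$, and let $b\in\C^m$ be the first coordinate vector. For $u=(u_1,\dotsc,u_{2J})$ with $u_i\in\C^m$, write $u_0\coloneqq u_{2J}$ and define
\begin{equation*}
f(u)\coloneqq\sum_{i=1}^{2J-1}\|u_i-\theta A_iu_{i-1}\|^2+\|u_0-\theta A_{2J}u_{2J-1}-b\|^2.
\end{equation*}
Machine $i$ holds the $i$th term. Identifying $\C$ with $\R^2$ makes $f$ a real least-squares loss in $4Jm$ variables. We add the squares of the other $d-4Jm$ coordinates to the term of machine $1$. Any further machines hold no data. The others can simulate them, so we ignore them.

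Suppose that $g$ is finite near $0$. Then there are $r_g,\gamma_g>0$ such that $|g(w)-g(0)|\le\gamma_g$ whenever $\|w\|\le r_g$. Our instance of \eqref{eq:F} is
\begin{equation}
F(w)=5\kappa\gamma_g\,f\big(\sqrt\kappa\,w/r_g\big)+g(w).
\label{eq:instance}
\end{equation}
This scaling makes the loss dominate, so the regularizer is not the source of the hardness. Given an output $\hat w$, we let $x\in\C^m$ be the block $u_0$ of $\sqrt\kappa\,\hat w/r_g$.

Machines $1,\dotsc,J$ form \emph{team 1}, and machines $J+1,\dotsc,2J$ form \emph{team 2}. Their products are
\[
U\coloneqq A_J\cdots A_1,\qquad V\coloneqq A_{2J}\cdots A_{J+1}.
\]
For $m\times m$ matrices $U',V'$ of norm at most one, define the resolvent
\begin{equation*}
G(U',V')\coloneqq(I-\rho W)^{-1},\qquad
W\coloneqq\begin{bmatrix}0&V'\\U'&0\end{bmatrix}.
\end{equation*}
We identify $b$ with $(b,0)\in\C^{2m}$. Every such $G$ satisfies $\|G\|\le\ell$, and direct multiplication gives
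\begin{equation}
G+G^*-I=G^*(I-\rho^2W^*W)G=G(I-\rho^2WW^*)G^*\succeq0.
\label{eq:poisson}
\end{equation}

\subsection{Tracking What Has Been Learned}
\label{subsec:observer}
Fix a deterministic $(T,B)$-protocol and run it on \eqref{eq:instance}. For the analysis, we introduce an observer who keeps a \emph{history}. The history contains the messages and some exact products $A_iv$ and $A_i^{-1}v$, where $v$ is determined by the earlier history. The machines do not see these products.

To \emph{trace} a tuple of vectors from machine $i$, the observer first records their images under $A_i$. It then passes these images through the later matrices of the same team. Finally, it pulls the original vectors back through the earlier matrices of that team. All intermediate vectors are recorded.

Let $S_i$ be the span of the vectors whose image under $A_i$ is on record. After each trace, consecutive machines in a team satisfy
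\begin{equation}
A_iS_i=S_{i+1}.
\label{eq:aligned}
\end{equation}
Let $\nu_i$ be the conditional law of $A_i$ given the history. Let $\lambda_i$ be the uniform law on the unitary matrices that agree with $A_i$ on $S_i$. Define
\begin{equation*}
\zeta\coloneqq m^{-1/a}\le\frac12,\qquad
t\coloneqq7a+2,\qquad
\delta\coloneqq\frac{\zeta^2}{512\,c_0\,t^2\log_2^2m},
\end{equation*}
where $c_0\ge1$ is the concentration constant in \eqref{eq:conc} below. We call machine $i$ \emph{spread} if, for all $r\ge1$ and all $v_1,\dotsc,v_r\in\C^m$,
\begin{equation}
\KL\Big(\mathrm{law}_{A\sim\nu_i}(Av_1,\dotsc,Av_r)\,\Big\|\,
\mathrm{law}_{A\sim\lambda_i}(Av_1,\dotsc,Av_r)\Big)\le\delta mr.
\label{eq:spread}
\end{equation}

\begin{algorithm}[tb]
\caption{The observer (used only in the analysis)}
\label{alg:observer}
\begin{algorithmic}[1]
\FOR{turns $s=1,\dotsc,\bar s\coloneqq2T+2$}
\STATE The active team is team 1 if $s$ is odd, and team 2 otherwise;
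\IF{$s\le2T$}
\STATE Record the active team's messages in round $\lceil s/2\rceil$;
\ELSE
\STATE Trace $x$ from machine $1$ if $s=2T+1$, and $Ux$ from machine $J+1$ if $s=2T+2$;
\ENDIF
\WHILE{some machine $i$ of the active team is not spread}
\STATE Trace from machine $i$ a tuple that violates \eqref{eq:spread};
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The observer follows Algorithm~\ref{alg:observer}. Relative entropy is lower semicontinuous, so if some tuple violates \eqref{eq:spread}, then so does one with rational coordinates. The observer takes the first such pair of machine and tuple in a fixed enumeration, which makes its choices measurable. A violating tuple is not contained in $S_i$, so the inner loop runs at most $m$ times per team in total.

Let $\cF_s$ be the $\sigma$-field of the history at the end of turn $s$. With the subspaces taken at that time, set
\[
q_s\coloneqq\dim S_1+\dim S_{J+1},\qquad
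U_s\coloneqq UP_{S_1},\qquad
V_s\coloneqq VP_{S_{J+1}},
\]
and
\[
G_s\coloneqq G(U_s,V_s),\quad
H_s\coloneqq G_s+G_s^*-I,\quad
G_s^{(1)}\coloneqq G(U,V_s),\quad
G_s^{(2)}\coloneqq G(U_s,V).
\]
Thus $G_0=I$, and $G_s$ is determined by the history. The matrix $G_s^{(j)}$ is what $G_s$ would become if team $j$ disclosed all of its data.

\section{Communication Complexity}
\label{sec:analysis}
We begin with what a correct output must accomplish.

\begin{lemma}
\label{lem:instance}
The data in \eqref{eq:instance} have condition number at most $\kappa$. If $\hat w$ satisfies \eqref{eq:acc}, then
\[
\|(I-\rho^2VU)x-b\|\le\frac1{2\ell}.
\]
Moreover, $\|G(U,V)b\|^2\ge\ell/8$ with probability at least $0.98$.
\end{lemma}

Next, the protocol pays at least $\delta m$ bits on average for each vector traced in the inner loop.

\begin{lemma}
\label{lem:budget}
For every $s$, conditionally on $\cF_s$, the matrices $A_i$ are independent and all machines are spread. Moreover, $\E q_{\bar s}\le2+B/(\delta m)$.
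\end{lemma}

A single spread matrix can still have a noticeable bias. The following lemma shows that the bias decays geometrically along a team.

\begin{lemma}
\label{lem:mixing}
Let $m/2\le p\le m$, and let $Z_1,\dotsc,Z_J$ be independent random matrices in $\Ug(p)$. Suppose that, for every $i$ and every $r$ vectors, the joint law of their images under $Z_i$ has relative entropy at most $\delta mr$ with respect to their law under a Haar matrix. Let $Z=Z_J\cdots Z_1$. Then every monomial $\chi$ of degree at most $2t$ in the entries of $Z$ and their conjugates satisfies
\[
|\E\chi-\EH\chi|\le\zeta^J.
\]
\end{lemma}

We can now bound what one team could gain by disclosing everything it knows.

\begin{lemma}
\label{lem:oneteam}
On the event $q_s\le\zeta^2m/200$, for $j=1,2$,
\begin{align}
\big\|\E[G_s^{(j)}\mid\cF_s]-G_s\big\|&\le m^{-4},
\label{eq:mean}\\
\E\big[\|(G_s^{(j)}-G_s)b\|^2\mid\cF_s\big]&\le c_1\Big(1+\frac{\tr H_s}{m}\,b^*H_sb\Big).
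\label{eq:var}
\end{align}
\end{lemma}

The matrix $G_s^{(j)}$ changes only when the subspace of the other team grows. This happens at most once per round and at most once per traced dimension. One argument therefore controls both rounds and bits.

\begin{lemma}
\label{lem:growth}
Let $1\le T\le m^2$, and let $q$ be an integer with $1\le q\le\zeta^2m/200$. With probability at least $0.97$, either $q_{\bar s}>q$ or
\[
\|G_{\bar s}b\|^2\le c_2\min\{T,q\}.
\]
\end{lemma}

Comparing Lemmas~\ref{lem:instance} and~\ref{lem:growth} gives the main result.

\begin{theorem}
\label{thm:main}
There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$ and $1\le\kappa\le d^2$. Let $a$ be an integer with $3\le a\le\frac12\log_2d$, let $K\ge72a^2$, and set
\[
\Lambda\coloneqq a^6\,d^{4/a}\log^2d.
\]
Let $g$ be any closed convex function on $\R^d$ that is finite near $0$. If a randomized $(T,B)$-protocol with $T\ge1$ and $B\ge d$ solves \eqref{eq:F} in the sense of \eqref{eq:acc}, then both of the following hold.
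\begin{enumerate}
\item $B\ge c\,d\sqrt\kappa/\Lambda$.
\item Either $T\ge c\sqrt\kappa/a^2$ or $B\ge c\,d^2/\Lambda$.
\end{enumerate}
For $g=0$, this remains true if the protocol is required to work only on inputs with $n=d$ instances whose entries have $O(\log d)$ bits.
\end{theorem}

\begin{corollary}
\label{cor:main}
Let $d,\kappa,g$ be as in Theorem~\ref{thm:main}. In the first three claims, consider a $(T,B)$-protocol with $T\ge1$ and $B\ge d$ that solves \eqref{eq:F}.
\begin{enumerate}
\item If $K\ge18\log_2^2d$, then \eqref{eq:main} holds.
\item If in addition each round carries at most $\beta\ge d$ bits, then $T=\tilde\Omega(\min\{\sqrt\kappa,\,d^2/\beta\})$.
\item Let $0<\eta<1$ and $K\ge72\lceil5/\eta\rceil^2$, and let $d$ be large in terms of $\eta$. Then $B\ge d^{1-\eta}\sqrt\kappa$, and either $T=\Omega(\eta^2\sqrt\kappa)$ or $B\ge d^{2-\eta}$.
\item Suppose that a randomized algorithm solves \eqref{eq:F} in $N$ passes over the instances. Suppose that it keeps $S\ge d$ bits of memory between instances and computes its output from the final memory state. Then $NS=\tilde\Omega(d\sqrt\kappa)$ and $N=\tilde\Omega(\min\{\sqrt\kappa,\,d^2/S\})$.
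\end{enumerate}
\end{corollary}

The two methods in the introduction match \eqref{eq:main} up to polylogarithmic factors when $K=O(\log^2d)$. Given bounds on the extreme eigenvalues, AG reaches \eqref{eq:acc} in $O(\sqrt\kappa\log(2\kappa))$ rounds of $Kd$ numbers. Exchanging Hessians takes one round of $O(Kd^2)$ numbers. For the inputs in the last sentence of the theorem, both methods need only $O(\log d)$ bits per number; for AG, this follows from its tolerance to gradient errors \cite{SLB11}.

The second claim applies to any method that, like that of \cite{LLW18}, sends $O(d)$ numbers per machine in each round. At polylogarithmic precision, such a method needs $\tilde\Omega(\sqrt\kappa)$ rounds on $\Theta(\log^2 d)$ machines throughout the range $\kappa\le d^2$.

\section{Related Works}
\label{sec:related}
Tsitsiklis and Luo \cite{TL87} introduced the bit complexity of convex optimization for two machines. They proved a lower bound of order $d\log(1/\epsilon)$ and gave a cutting-plane protocol whose cost is nearly quadratic in $d$. Alistarh and Korhonen \cite{AK21} and Ghadiri et al.\ \cite{GLP24} proved lower bounds that also grow with the number of machines. For approximate least squares at inverse-polynomial accuracy, these bounds are nearly linear in $d$ and do not grow with $\kappa$. Vempala, Wang, and Woodruff \cite{VWW20} proved quadratic bounds for solving linear systems exactly, without a bound on the condition number. Theorem~\ref{thm:main} gives the dependence on $\kappa$, and reaches nearly $d^2$ bits with polynomial conditioning and accuracy. It does not settle the two-machine problem of \cite{TL87}.

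Arjevani and Shamir \cite{AS15} proved an $\Omega(\sqrt\kappa\log(1/\epsilon))$ round bound for algorithms whose iterates lie in certain spans. Without that assumption, they showed that one round requires $\Omega(d^2)$ bits. Dagan, Kur, and Shamir \cite{DKS19} proved related quadratic memory bounds for a single pass. Our result shows that, on $\Theta(\log^2d)$ machines, the nearly quadratic cost persists for up to $\sqrt\kappa/\mathrm{polylog}(d)$ rounds. Lower bounds for linear systems are also known in the matrix-vector query model \cite{Nem92,BHSW20}. They do not apply to parties who know their own matrices.

Methods that improve on AG use additional assumptions. Examples are similarity of the local data \cite{SSZ14,ZX15}, decay of the spectrum \cite{LZX23}, and a target of statistical accuracy with bounded norms \cite{ADFS19}. Our worst-case bounds are consistent with these results and with the experiments in \cite{LLW18}.

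Several ideas in the proof have earlier sources. The instance is a linear analogue of pointer chasing \cite{NW93}. Querying the parts of an input that have lost too much entropy is the basis of lifting theorems \cite{RM99,GPW17}. Girish, Sinha, Tal, and Wu \cite{GSTW23} added linear queries to protocols on Gaussian inputs and analyzed the resulting martingales. Mixing of group products appears in \cite{GV15,EKLM24}, and amplifying a moment gap by multiplication is standard for unitary designs \cite{BHH16}. The operator $\Theta$ in the appendix is a form of the characteristic function of a contraction \cite{SF70}. What we add is the passage from the entropy condition \eqref{eq:spread} to a moment gap, and the resolvent martingale that turns this gap into additive progress.

\section{Conclusions}
\label{sec:conclusions}
For regularized least squares on $\Theta(\log^2d)$ machines, every protocol is matched in the worst case, in both rounds and volume and up to polylogarithmic factors, by AG or by exchanging the Hessian. A guarantee that partial curvature information saves more than this must use some property of the data beyond its dimension and condition number. Our proof needs many machines in order to make the bias in Lemma~\ref{lem:mixing} small. It remains open whether two machines suffice, and whether the bounds hold with a sharp factor $\log(1/\epsilon)$ at higher accuracy $\epsilon$.

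\begin{thebibliography}{99}
\bibitem{ADFS19} J.~Acharya, C.~De~Sa, D.~J. Foster, and K.~Sridharan. Distributed learning with sublinear communication. ICML, 2019.
\bibitem{AK21} D.~Alistarh and J.~H. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
\bibitem{AS15} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{BHH16} F.~Brand\~ao, A.~Harrow, and M.~Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Comm. Math. Phys.} 346, 2016.
\bibitem{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{DKS19} Y.~Dagan, G.~Kur, and O.~Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
\bibitem{DE01} P.~Diaconis and S.~N. Evans. Linear functionals of eigenvalues of random matrices. \emph{Trans. Amer. Math. Soc.} 353, 2001.
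\bibitem{EKLM24} D.~Ellis, G.~Kindler, N.~Lifshitz, and D.~Minzer. Product mixing in compact Lie groups. STOC, 2024.
\bibitem{GLP24} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
\bibitem{GSTW23} U.~Girish, M.~Sinha, A.~Tal, and K.~Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.
\bibitem{GPW17} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. FOCS, 2017.
\bibitem{GV15} W.~T. Gowers and E.~Viola. The communication complexity of interleaved group products. STOC, 2015.
\bibitem{LLW18} C.-p. Lee, C.~H. Lim, and S.~J. Wright. A distributed quasi-Newton algorithm for empirical risk minimization with nonsmooth regularization. KDD, 2018.
\bibitem{LZX23} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
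\bibitem{MM13} E.~Meckes and M.~Meckes. Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Nem92} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{Nes13} Y.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.} 140, 2013.
\bibitem{NW93} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{RM99} R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica} 19, 1999.
\bibitem{SLB11} M.~Schmidt, N.~Le~Roux, and F.~Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.
\bibitem{SSZ14} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
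\bibitem{SF70} B.~Sz.-Nagy and C.~Foias. \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\bibitem{TL87} J.~N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity} 3, 1987.
\bibitem{VWW20} S.~Vempala, R.~Wang, and D.~Woodruff. The communication complexity of optimization. SODA, 2020.
\bibitem{ZX15} Y.~Zhang and L.~Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML, 2015.
\end{thebibliography}

\appendix
\section{Proofs}
We use two published facts about a Haar matrix $Z\in\Ug(p)$.

First, $\Ug(p)$ with the Frobenius metric satisfies a logarithmic Sobolev inequality with constant $O(1/p)$ \cite{MM13}. Hence there is an absolute constant $c_0\ge1$ such that every smooth real function $h$ satisfies
\begin{equation}
\log\E e^{h-\E h}\le\frac{c_0}{p}\operatorname{Lip}(h)^2,
\qquad
\operatorname{Var}h\le\frac{c_0}{p}\,\E\|\nabla h\|_F^2.
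\label{eq:conc}
\end{equation}
Second, $\E|\tr Z^k|^2=\min\{k,p\}$ for all $k\ge1$ \cite{DE01}.

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
Write $f(u)=\|Mu-\bar b\|^2$, where $\|\bar b\|=1$. Apart from an identity block, $M$ equals $I$ minus $\theta$ times a unitary matrix. Its singular values therefore lie in $[1-\theta,2]$. Bernoulli's inequality gives $1-\theta\ge1/(J\ell)$. Hence $M^TM$ has condition number at most $(2J\ell)^2\le\kappa$, and $\|M^{-1}\|\le\sqrt\kappa/2$.

Let $w=r_gu/\sqrt\kappa$. Then
\[
\|w\|/r_g\le\tfrac12\big(1+\sqrt{f(u)}\big)\le1+f(u).
\]
By convexity, $g(w)\ge g(0)-\gamma_g\max\{1,\|w\|/r_g\}$. It follows that
\[
F(w)\ge g(0)-\gamma_g+(5\kappa-1)\gamma_gf(u).
\]
In particular, $F(0)-F^*\le(5\kappa+1)\gamma_g$. Evaluating $F$ at the zero of $f$ gives $F^*\le g(0)+\gamma_g$. Thus, for $\hat u=\sqrt\kappa\,\hat w/r_g$, condition \eqref{eq:acc} implies $(5\kappa-1)f(\hat u)\le8$, and so
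\begin{equation}
f(\hat u)\le2/\kappa.
\label{eq:smallf}
\end{equation}
Let $e_1,\dotsc,e_{2J}$ be the residual vectors in $f(\hat u)$. Since $\theta^{2J}=\rho^2$, telescoping gives
\[
x-\rho^2VUx-b=\sum_{i=1}^{2J}\theta^{2J-i}A_{2J}\cdots A_{i+1}e_i.
\]
The norm of this vector is at most $\sqrt{2Jf(\hat u)}\le2\sqrt{J/\kappa}\le1/(2\ell)$.

Finally, the first block of $G(U,V)b$ is $(I-\rho^2Z)^{-1}b$, where $Z=VU$ is Haar. Expanding the geometric series,
\[
\|(I-\rho^2Z)^{-1}b\|^2=\frac{1+2\operatorname{Re}z}{1-\rho^4},
\qquad
z\coloneqq\sum_{k\ge1}\rho^{2k}\,b^*Z^kb.
\]
The terms of $z$ are orthogonal in $L^2$, because the law of $Z$ is invariant under multiplication by a phase. By conjugation invariance, we may average over unit vectors $b$ to get
\[
\E|b^*Z^kb|^2=\frac{\E|\tr Z^k|^2+m}{m(m+1)}\le\frac2m.
\]
Since $1/\ell\le1-\rho^4\le4/\ell$, we have $\E|z|^2\le2\ell/m\le1/800$. Thus $|z|\le1/4$ with probability at least $0.98$. In that case, the squared norm is at least $\ell/8$.
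\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
View the history as a sequence of entries. Each entry is one message, or the image of one tuple under a single $A_i$ or $A_i^{-1}$. The number of entries is bounded. Each entry is a function of one matrix $A_i$ and the preceding entries, and those entries determine $i$. Conditioning on it therefore preserves independence and changes only $\nu_i$ and $\lambda_i$. All machines are spread initially, and a turn does not affect the inactive team. This proves the first claim.

Let $\Phi\coloneqq\sum_i\KL(\nu_i\|\lambda_i)$, which is nonnegative and starts at zero. A message of conditional probability $\pi$ restricts $\nu_i$ to an event and multiplies its density by $1/\pi$. The expected increase of $\Phi$ is thus the conditional entropy of the message. By Kraft's inequality, this is at most its expected length.

Now suppose that the entry is a tuple of exact products $\psi(A_i)$. The new $\lambda_i$ is the old one conditioned on $\psi$. By the chain rule, $\Phi$ decreases in expectation by the relative entropy between the laws of $\psi$ under $\nu_i$ and $\lambda_i$. This quantity is always nonnegative. It exceeds $\delta mr$ for the first entry in the trace of a violating $r$-tuple.

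Let $R$ be the total number of vectors in the violating tuples that are traced. Summing over all entries gives
\[
0\le\E\Phi_{\mathrm{final}}\le B-\delta m\,\E R.
\]
Since $q_{\bar s}\le R+2$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
Let $\pi(A)$ be a tensor product of $k$ factors, each equal to $A$ or $\bar A$, where $1\le k\le2t$. Let $\Pi\coloneqq\EH\pi$. We claim that
\begin{equation}
\|\E\pi(Z_i)-\Pi\|\le\zeta\qquad\text{for every }i.
\label{eq:gap}
\end{equation}
The map $\pi$ is multiplicative, and $\pi(A)\Pi=\Pi\pi(A)=\Pi$ for every $A$. By independence,
\[
\E\pi(Z)-\Pi=(\E\pi(Z_J)-\Pi)\cdots(\E\pi(Z_1)-\Pi).
\]
Every nonconstant monomial of degree at most $2t$ is an entry of some $\pi(Z)$, so \eqref{eq:gap} implies the lemma.

To prove \eqref{eq:gap}, fix unit tensors $\xi,\xi'$ and let $h(A)\coloneqq\operatorname{Re}\langle\xi',\pi(A)\xi\rangle$. For a matrix $E$, let $E_{[j]}$ act as $E$ on the $j$th factor, or as $\bar E$ if that factor is conjugated. Flattening $\xi$ along the $j$th factor shows that
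\[
\|E_{[j]}\xi\|^2=\tr(E\Sigma_jE^*)
\]
for a matrix $\Sigma_j\succeq0$ of trace one that does not depend on $E$. Let $\Sigma$ be the average of the $\Sigma_j$. For unitary $A$ and $A'$, replace the factors one at a time and apply the Cauchy--Schwarz inequality to obtain
\[
|h(A)-h(A')|\le\sum_{j=1}^k\|(A-A')_{[j]}\xi\|
\le2t\sqrt{\tr\big((A-A')\Sigma(A-A')^*\big)}.
\]
Let $v_1,\dotsc,v_p$ be orthonormal eigenvectors of $\Sigma$, in order of decreasing eigenvalue. The $(r+1)$st eigenvalue is at most $1/(r+1)$. Hence, if $A$ and $A'$ agree on $v_1,\dotsc,v_r$, then
\begin{equation}
|h(A)-h(A')|\le L_r\|A-A'\|_F,\qquad L_r\coloneqq\frac{2t}{\sqrt{r+1}}.
\label{eq:fiber}
\end{equation}

Let $h_r\coloneqq\EH[h\mid Av_1,\dotsc,Av_r]$, so that $h_0=\EH h$ and $h_p=h$. Take $1\le r'\le p$ and $r=\lfloor r'/2\rfloor$. Fixing $Av_1,\dotsc,Av_r$ leaves an isometric copy of $\Ug(p-r)$. By \eqref{eq:conc}, \eqref{eq:fiber}, and Jensen's inequality, for all $\tau>0$,
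\[
\log\EH\big[e^{\tau(h_{r'}-h_r)}\mid Av_1,\dotsc,Av_r\big]\le\frac{c_0\tau^2L_r^2}{p-r}.
\]
Let $D$ be the relative entropy between the conditional laws of $(Av_{r+1},\dotsc,Av_{r'})$, given the first $r$ images, for $A=Z_i$ and for Haar $A$. By the chain rule and the hypothesis, $\E D\le\delta mr'$. We apply the inequality $\E_\nu\varphi\le\KL(\nu\|\lambda)+\log\E_\lambda e^\varphi$ to these conditional laws and then average. This gives
\[
\tau\,\E[h_{r'}(Z_i)-h_r(Z_i)]\le\delta mr'+\frac{c_0\tau^2L_r^2}{p-r}.
\]
Now optimize $\tau$, and use $r'\le2(r+1)$ and $p-r\ge m/4$:
\[
\E[h_{r'}(Z_i)-h_r(Z_i)]\le2L_r\sqrt{\frac{c_0\delta mr'}{p-r}}\le4t\sqrt{8c_0\delta}.
\]
Repeated halving leads from $p$ to $0$ in at most $2\log_2m$ steps. Therefore
\[
\E h(Z_i)-\EH h\le8t\sqrt{8c_0\delta}\,\log_2m=\zeta.
\]
Taking the supremum over $\xi$ and $\xi'$ proves \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oneteam}]
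Condition on $\cF_s$, and drop the subscript $s$ from $G_s$, $H_s$, and $q_s$. We treat $j=1$. The case $j=2$ is the same with the two summands of $\C^{2m}$ exchanged, since we use only $\|b\|=1$.

\emph{Expansion.} Write $G=(I-\rho W)^{-1}$, where $W$ is a partial isometry of rank $q$. Let $P$ and $P'$ be the projections onto
\[
\mathcal D\coloneqq S_1^\perp\oplus0,\qquad
\mathcal D'\coloneqq0\oplus(US_1)^\perp.
\]
Then $WP=0$, $P'W=0$, and $PP'=0$. By \eqref{eq:poisson},
\begin{equation}
G^*PG\preceq H,\qquad GP'G^*\preceq H.
\label{eq:defect}
\end{equation}
Let $Z:\mathcal D\to\mathcal D'$ be the restriction of $U$, extended by zero. Then $G^{(1)}=(I-\rho W-\rho Z)^{-1}$.

Define $\Theta\coloneqq PGP'$. Since $\Theta=P(G-I)P'=\rho PWGP'$, its rank is at most $q$. We also have $\|\Theta\|\le1$. Indeed, if $u\in\mathcal D'$ and $z=Gu$, then $z=u+\rho Wz$ with $u\perp Wz$. Thus
\[
\|u\|^2\ge\|z\|^2-\|Wz\|^2\ge\|Pz\|^2.
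\]
Iterating the identity $G^{(1)}=G+\rho GZG^{(1)}$ gives
\begin{equation}
G^{(1)}-G=G\Psi G+\mathcal R,\qquad
\Psi\coloneqq\sum_{k=1}^{t-1}\rho^kZ(\Theta Z)^{k-1},\qquad
\mathcal R\coloneqq\rho^tGZ(\Theta Z)^{t-1}G^{(1)}.
\label{eq:expand}
\end{equation}
Let $Q$ and $Q'$ project onto the ranges of $\Theta$ and $\Theta^*$, and let $\omega\coloneqq\|Q'ZQ\|\le1$. Each $Z$ that stands between two copies of $\Theta$ can be replaced by $Q'ZQ$. In particular,
\begin{equation}
\|\mathcal R\|\le\ell^2\omega^{t-2}.
\label{eq:rem}
\end{equation}

\emph{Comparison with a Haar matrix.} Let $p=\dim\mathcal D$, so that $p-1\ge m/2$. By \eqref{eq:aligned}, $Z$ is the product of the restrictions of $A_1,\dotsc,A_J$ to the spaces $S_i^\perp$. Choose orthonormal bases of these spaces and of $(US_1)^\perp$. By Lemma~\ref{lem:budget}, the restrictions then satisfy the hypotheses of Lemma~\ref{lem:mixing}.

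Consider a sum of at most $m^{4t}$ monomials of degree at most $2t$, with coefficients of modulus at most one. Its expectation differs from its Haar expectation by at most
\begin{equation}
m^{4t}\zeta^J=m^{8-8a}\le m^{-16}.
\label{eq:transfer}
\end{equation}
For unit vectors $u\in\mathcal D'$ and $v\in\mathcal D$, let $\varphi_k\coloneqq u^*Z(\Theta Z)^{k-1}v$. Writing out the matrix products shows that \eqref{eq:transfer} applies to $\varphi_k$ and $\varphi_k\bar\varphi_{k'}$ for $k,k'<t$. It also applies to $\tr\big((Q'ZQZ^*)^{t-2}\big)$.

\emph{The remainder.} The unit spheres in the ranges of $Q$ and $Q'$ have $\frac14$-nets of size at most $9^{2q}$. The norm $\omega$ is at most twice the maximum of $|u^*Zv|$ over these nets. For Haar $Z$, we have $\Pr(|u^*Zv|>\zeta/2)=(1-\zeta^2/4)^{p-1}$. Since $q\le\zeta^2m/200$ and $\zeta^2m\ge m^{1/3}$,
\begin{equation}
\Pr\nolimits_{\mathrm{Haar}}(\omega>\zeta)\le9^{4q}e^{-\zeta^2m/8}\le e^{-\zeta^2m/13}\le m^{-16}.
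\label{eq:omega}
\end{equation}
The trace $\tr\big((Q'ZQZ^*)^{t-2}\big)$ lies between $\omega^{2t-4}$ and $m\,\omega^{2t-4}$, and $\zeta^{2t-4}=m^{-14}$. By \eqref{eq:transfer} and \eqref{eq:omega},
\[
\E\omega^{2t-4}\le m(m^{-14}+m^{-16})+m^{-16}\le2m^{-13}.
\]
Together with \eqref{eq:rem} and $\ell\le m/1600$, this gives $\E\|\mathcal R\|^2\le m^{-9}$.

\emph{The mean.} Phase invariance gives $\EH\varphi_k=0$, so $\|\E\Psi\|\le tm^{-16}$ by \eqref{eq:transfer}. From \eqref{eq:expand},
\[
\|\E G^{(1)}-G\|\le\ell^2tm^{-16}+m^{-9/2}\le m^{-4},
\]
which is \eqref{eq:mean}.

\emph{The variance.} The derivative of $\varphi_k$ in a direction $E$ is
\[
\sum_{i=1}^ku^*(Z\Theta)^{i-1}E(\Theta Z)^{k-i}v.
\]
Its modulus is at most $k\,\omega^{\max\{k-3,0\}}\|E\|_F$. Apply the variance bound in \eqref{eq:conc} to the real and imaginary parts of $\varphi_k$. With \eqref{eq:omega} and $\zeta\le1/2$, we get
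\[
\big(\EH|\varphi_k|^2\big)^{1/2}\le\sqrt{2c_0/p}\;k\,\big(2^{-\max\{k-3,0\}}+m^{-8}\big).
\]
These bounds sum to $O(m^{-1/2})$ over $k<t$, since $t=O(\log m)$. Passing back through \eqref{eq:transfer} adds at most $t^2m^{-16}$ to the second moment. Hence $\E|u^*\Psi v|^2=O(1/m)$, uniformly in the unit vectors $u$ and $v$.

Let $(\epsilon_i)$ be an orthonormal basis of $\C^{2m}$. Since $\Psi=P'\Psi P$,
\[
\E\|G\Psi Gb\|^2=\sum_i\E\big|(P'G^*\epsilon_i)^*\Psi(PGb)\big|^2
\le O(1/m)\,\|GP'\|_F^2\,\|PGb\|^2.
\]
By \eqref{eq:defect}, $\|GP'\|_F^2\le\tr H$ and $\|PGb\|^2\le b^*Hb$. Adding the bound on $\mathcal R$ proves \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We first replace $G_s$ by an exact martingale. If team $j$ is active in turn $s$, then the other team's subspace does not change. We may therefore define $Y_s\coloneqq G_{s-1}^{(j)}=G_s^{(j)}$. Set
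\[
\Delta_s\coloneqq\mathbf 1[q_{s-1}\le q]\,\big(\E[Y_s\mid\cF_s]-\E[Y_s\mid\cF_{s-1}]\big),
\qquad
\Gamma_s\coloneqq I+\sum_{s'=1}^{s}\Delta_{s'}.
\]
Then $\Gamma_s$ is a martingale. The sequence $q_s$ is nondecreasing. Applying \eqref{eq:mean} at both ends of each turn gives
\begin{equation}
\|\Gamma_s-G_s\|\le2sm^{-4}\le\tfrac14\qquad\text{whenever }q_s\le q.
\label{eq:close}
\end{equation}
For such $s$, we have $\Gamma_s+\Gamma_s^*\succeq H_s\succeq0$.

If $s$ is the first turn with $q_s>q$, then \eqref{eq:close} and \eqref{eq:mean} at time $s-1$ give $\|\Gamma_s-\E[Y_s\mid\cF_s]\|\le1/2$. By \eqref{eq:poisson}, $Y_s+Y_s^*\succeq I$, so again $\Gamma_s+\Gamma_s^*\succeq0$. After that turn, $\Gamma_s$ is constant.

It follows that $\tr(\Gamma_s+\Gamma_s^*)$ and $b^*(\Gamma_s+\Gamma_s^*)b$ are nonnegative martingales, with initial values $4m$ and $2$. By the maximal inequality, with probability at least $0.98$,
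\begin{equation}
\tr(\Gamma_s+\Gamma_s^*)\le400m
\quad\text{and}\quad
b^*(\Gamma_s+\Gamma_s^*)b\le200
\label{eq:mass}
\end{equation}
for all $s$. Let $\cE_s\in\cF_s$ be the event that $q_s\le q$ and that \eqref{eq:mass} has held up to time $s$. These events decrease with $s$. On $\cE_s$, the right-hand side of \eqref{eq:var} is at most $\bar c\coloneqq80001\,c_1$.

Let $\Xi\coloneqq\sum_s\mathbf 1[\cE_{s-1}]\Delta_sb$. Martingale differences are orthogonal, so
\begin{equation}
\E\|\Xi\|^2=\sum_s\E\big[\mathbf 1[\cE_{s-1}]\,\|\Delta_sb\|^2\big].
\label{eq:qv}
\end{equation}
Consider the turns of team 1. Let $\sigma_0=0$, and let $\sigma_k$ be the $k$th turn in which $S_{J+1}$ grows, with $\sigma_k=\infty$ if there is none. These are stopping times. Define $z_k\coloneqq G_{\sigma_k}^{(1)}b$ if $\sigma_k<\infty$, and $z_k\coloneqq0$ otherwise.

Let $s$ be a turn of team 1. The event $\{\sigma_k\le s-1<\sigma_{k+1}\}\cap\cE_{s-1}$ belongs to $\cF_{s-1}$ and implies $\cE_{\sigma_k}$. On this event $Y_sb=z_k$, and hence
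\[
\Delta_sb=\E[z_k\mid\cF_s]-\E[z_k\mid\cF_{s-1}].
\]
Given $\cF_{\sigma_k}$, the squared increments of the martingale $\E[z_k\mid\cF_s]$ after time $\sigma_k$ have total expectation at most the conditional variance of $z_k$. By \eqref{eq:var}, this variance is at most $\bar c$ on $\cE_{\sigma_k}$. Each $k$ therefore contributes at most $\bar c$ to \eqref{eq:qv}.

The subspace $S_{J+1}$ grows in at most $T+1$ turns, and $\cE_{\sigma_k}$ requires $k\le q$. So at most $\min\{T+1,q\}+1\le3\min\{T,q\}$ values of $k$ contribute. The same argument applies to team 2, using the growth of $S_1$. We conclude that
\[
\E\|\Xi\|^2\le6\bar c\min\{T,q\}.
\]
By Markov's inequality, $\|\Xi\|^2\le600\,\bar c\min\{T,q\}$ with probability at least $0.99$. If in addition $q_{\bar s}\le q$ and \eqref{eq:mass} holds throughout, then $\Gamma_{\bar s}b=b+\Xi$. In that case, \eqref{eq:close} gives $\|G_{\bar s}b\|\le\frac54+\|\Xi\|$, which proves the lemma.
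\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\ell<2$, then $\sqrt\kappa=O(a^2)$, and both claims follow from $T\ge1$ and $B\ge d$. So assume $\ell\ge2$.

Run the protocol on the random instance \eqref{eq:instance}. By averaging, we can fix the random string so that the resulting deterministic protocol satisfies \eqref{eq:acc} with probability at least $1/2$. Rounds in which nothing is sent can be skipped, so we may assume $T\le B$. Set
\[
q\coloneqq\Big\lceil10\Big(2+\frac B{\delta m}\Big)\Big\rceil\le\frac{31B}{\delta m},
\]
where the inequality uses $B\ge d\ge\delta m$.

If $q>\zeta^2m/200$, then
\begin{equation}
B\ge\delta\zeta^2m^2/6200.
\label{eq:case1}
\end{equation}
Otherwise $T\le B\le\delta mq\le m^2$, and Lemma~\ref{lem:growth} applies. By Lemma~\ref{lem:budget}, $\Pr(q_{\bar s}>q)\le0.1$. Since $0.5+0.1+0.03+0.02<1$, Lemmas~\ref{lem:instance} and~\ref{lem:growth} give an input for which
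\[
\|G_{\bar s}b\|^2\le c_2\min\{T,q\},\qquad
\|G(U,V)b\|^2\ge\frac\ell8,\qquad
\|e\|\le\frac1{2\ell},
\]
where $e\coloneqq(I-\rho^2VU)x-b$.

The observer traces $x$ and $Ux$ in the last two turns. Hence $U_{\bar s}x=Ux$ and $V_{\bar s}Ux=VUx$. Both $G_{\bar s}$ and $G(U,V)$ therefore map $(b+e,0)$ to $(x,\rho Ux)$. Each has norm at most $\ell$, so
\[
\|G_{\bar s}b-G(U,V)b\|\le2\ell\|e\|\le1.
\]
Thus $\sqrt{\ell/8}\le1+\sqrt{c_2\min\{T,q\}}$. As $T,q\ge1$, we get $\min\{T,q\}=\Omega(\ell)$, and so
\begin{equation}
T=\Omega(\ell)\qquad\text{and}\qquad B=\Omega(\delta m\ell).
\label{eq:case2}
\end{equation}

Our parameters satisfy
\[
m=\Omega(d/a^2),\qquad
\ell=\Omega(\sqrt\kappa/a^2),\qquad
\zeta\ge d^{-1/a},\qquad
\delta=\Omega\big(\zeta^2/(a^2\log^2d)\big).
\]
Hence \eqref{eq:case1} gives $B=\Omega(d^2/\Lambda)$, while \eqref{eq:case2} gives $T=\Omega(\sqrt\kappa/a^2)$ and $B=\Omega(d\sqrt\kappa/\Lambda)$. Since $\sqrt\kappa\le d$, both claims hold in either case.

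For the last statement, let $g=0$ and use the loss $f(u)=\|Mu-\bar b\|^2$ without rescaling. Before running the protocol, each machine rounds its entries of $M$ to dyadic numbers with $O(\log d)$ bits and error at most $d^{-5}$. The rounded matrix is within $d^{-4}$ of $M$ in norm. Since $1/(J\ell)=12800/\sqrt\kappa$, its singular values lie in $[3/\sqrt\kappa,3]$, so the rounded input is admissible.

A successful output has rounded residual at most $\kappa^{-1/2}$, and therefore has norm at most $d$. Its residual for $M$ is then at most $\kappa^{-1/2}+d^{-3}\le\sqrt{2/\kappa}$. This is \eqref{eq:smallf}, which is the only consequence of \eqref{eq:acc} that we used.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $a=\lfloor\frac12\log_2d\rfloor$. Then $d^{4/a}=O(1)$ and $\Lambda=O(\log^8d)$, which gives the first claim. The second follows by taking $B=T\beta$.

For the third, take $a=\lceil5/\eta\rceil$. Then $d^{4/a}\le d^{4\eta/5}$, so $\Lambda/c\le d^\eta$ for large $d$.

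For the fourth, simulate the streaming algorithm on $K=\lceil18\log_2^2d\rceil$ machines. Each machine processes its own instances and broadcasts the memory state. This is an $(N,KNS)$-protocol, and the first claim applies.
\end{proof}

\end{document}
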